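# Splitting methods without correction steps for separable convex programming: the trade-off between memory and the proximal parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Tao and Yuan showed that a linearly constrained convex program with $m$ separable blocks can be solved by splitting the augmented Lagrangian without any correction step, provided that the proximal parameter $\mu$ exceeds $m-1$. We determine how far this parameter can be reduced if the subproblems may use the last $D$ iterates and are solved in $J$ successive parallel stages. We consider schemes with fixed, problem-independent scalar coefficients and the usual multiplier update, and we measure $\mu$ in units of the multiplier step. We construct such a scheme with $\mu$ of order $(m/J)J^{2/(D+1)}$. It converges whenever a saddle point exists and the constraint blocks have full column rank. With $J=m$, two iterates thus reduce $\mu$ to order $m^{2/3}$, and $O(\log m)$ iterates reduce it to a constant. For all $m$, $J$ and $D$, this order is optimal up to an absolute constant among schemes that are Fejér monotone in a fixed quadratic seminorm. For schemes that are merely convergent, we prove that $\mu\ge m/16$ when $D=1$, and that $\mu\ge m^{1/(120D)}$ for each fixed $D$ and all large $m$.

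**Keywords:** Convex programming, separable structure, augmented Lagrangian method, splitting method, proximal parameter, multistep method, lower bound

## 1 Introduction

This paper concerns the model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where $m\ge2$, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. The functions $\theta_i$ are closed, proper and convex. They may take the value $+\infty$, so constraints $x_i\in\mathcal X_i$ are included. We always assume that the Lagrangian $\theta(x)-\lambda^T(\sum_iA_ix_i-b)$ has a saddle point.

For $m=2$, the standard tool is the alternating direction method (ADM). Its direct extension to $m\ge3$ can diverge [2]. One remedy is to correct the output of each sweep, as in [8]. However, a correction replaces the solutions of the subproblems by linear combinations, and these may lose properties such as sparsity or low rank. For this reason He, Tao and Yuan [7] proposed the scheme

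$$\begin{cases}
x_1^{k}\in\operatorname{Argmin}\big\{\theta_1(x_1)-(\lambda^{k-1})^TA_1x_1+\frac\beta2\|A_1x_1+\sum_{j\ge2}A_jx_j^{k-1}-b\|^2\big\},\\[2pt]
\lambda^{k-\frac12}=\lambda^{k-1}-\beta\big(A_1x_1^k+\sum_{j\ge2}A_jx_j^{k-1}-b\big),\\[2pt]
x_i^{k}\in\operatorname{Argmin}\big\{\theta_i(x_i)-(\lambda^{k-\frac12})^TA_ix_i+\frac{\mu\beta}2\|A_i(x_i-x_i^{k-1})\|^2\big\},\quad i\ge2,\\[2pt]
\lambda^k=\lambda^{k-1}-\beta\big(\sum_jA_jx_j^k-b\big).
\end{cases}\tag{1.2}$$

It carries forward only the multiplier and the solutions of the subproblems. For $\mu>m-1$, they proved its convergence by showing that the iterates are Fejér monotone in a quadratic seminorm. The cost of avoiding a correction is that the primal steps are about $m$ times shorter than in ADM.

Later work improved the constant in this condition. For $m=3$, He and Yuan [10] lowered the threshold from $2$ to the optimal value $3/2$. The fully parallel method of Deng, Lai, Peng and Yin [4] uses a parameter of about $m$, and the two-group method of [9] uses about $m/2$. Xu [16] chose combinations of the new and the previous iterate by semidefinite programming. Li, Xu and Zhang [13] obtained convergent Gauss–Seidel schemes by using two previous iterates. We know of no deterministic correction-free scheme with bounded memory that has been shown to converge on all problems (1.1) with $\mu=o(m)$.

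We therefore ask whether the factor $m$ is the unavoidable price of omitting the correction step. The answer depends on the number $D$ of past iterates that a subproblem may use, and on the number $J$ of successive stages in a sweep. Scheme (1.2) has $D=1$ and $J=2$. For the stationary schemes with scalar coefficients of Definition 2.1, we prove the following.

1. **A new method** (Theorem 4.2). For every
$$\mu>\frac{3\pi}2\Big\lceil\frac mJ\Big\rceil J^{2/(D+1)}$$
there is an explicit Fejér monotone scheme. If its subproblems are solvable, it converges in objective value and feasibility. If the $A_i$ have full column rank, its iterates converge.

2. **Its optimality** (Theorem 5.4). Every scheme that is Fejér monotone in some nonzero, problem-independent quadratic seminorm satisfies
$$\mu\ge\frac1{500}\cdot\frac mJ\,J^{2/(D+1)}.$$

3. **Bounds without Fejér monotonicity** (Theorem 5.10). Every convergent scheme with $D=1$ satisfies $\mu\ge m/16$. For fixed $D$ and large $m$, every convergent scheme satisfies $\mu\ge m^{1/(120D)}$.

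For sequential sweeps ($J=m$), the optimal order of $\mu$ among Fejér monotone schemes is thus as follows.

| Memory $D$ | $1$ | $2$ | $3$ | general | $\ge2\log_2m$ |
|---|---|---|---|---|---|
| Order of $\mu$ | $m$ | $m^{2/3}$ | $m^{1/2}$ | $m^{2/(D+1)}$ | $1$ |

In particular, (1.2) has the best possible order among all convergent one-step schemes. Among Fejér monotone schemes, memory does not improve the order of a fully parallel method, the kind asked for at the end of [7]. The gain requires both memory and sequential updates.

The exponent has a simple origin. A scheme couples the new iterates through a triangular matrix with diagonal $\mu$. Memory $D$ allows the numerical range of this matrix to open to the half-angle $\pi/2-\pi/(D+1)$. A matrix of fractional summation makes the best use of that angle.

Several classical ideas enter the proofs. The energy identity is in the spirit of Dahlquist's $G$-stability [3], and the triangular matrix is a damped form of the fractional sums in [14]. The lower bounds use frequency-domain arguments and diagonal scalings from robust control [5, 12]; see [11] for the use of higher-dimensional examples to prove such tests necessary. Lemmas 5.2 and 5.9 are finite-dimensional relatives of results of Krein and Matsaev on Volterra operators [6]. Methods that carry corrected or auxiliary variables, such as [8] and the graph-based methods of [1], are outside the class studied here. Some of them have parameters independent of $m$.

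Section 2 defines the class of schemes. Section 3 constructs the new method, and Section 4 proves its convergence and an ergodic rate. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write
$$y_i=A_ix_i,\qquad y=(y_1,\dots,y_m),\qquad r=\sum_iy_i-b,\qquad\Delta y^k=y^k-y^{k-1}.$$
Scalar matrices act blockwise on tuples of vectors, and $\mathbf 1$ is the all-ones vector. For a square matrix $X$, put $\operatorname{He}X=(X+X^*)/2$. We denote by $X_{\mathcal I}$ its principal submatrix on $\mathcal I$, and by $\|X\|_p$ its Schatten $p$-norm.

**Definition 2.1** *A* correction-free scheme with memory $D\ge1$ *is specified by $c\in\mathbb R^m$ and real $m\times m$ matrices $W_0=L,W_1,\dots,W_{D-1}$. These are independent of the problem, and $L$ is lower triangular with positive diagonal entries $\mu_1,\dots,\mu_m$. Given $\beta>0$ and arbitrary $x^0,\dots,x^{1-D},\lambda^0$, the scheme computes, for $i=1,\dots,m$,*

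$$\hat\lambda_i^k=\lambda^{k-1}-\beta\Big(c_ir^{k-1}+\sum_{j<i}L_{ij}\Delta y_j^k+\sum_{s=1}^{D-1}(W_s\Delta y^{k-s})_i\Big),\tag{2.1}$$

$$x_i^k\in\operatorname{Argmin}\Big\{\theta_i(x_i)-(\hat\lambda_i^k)^TA_ix_i+\frac{\mu_i\beta}2\|A_i(x_i-x_i^{k-1})\|^2\Big\},\tag{2.2}$$

*and then sets $\lambda^k=\lambda^{k-1}-\beta r^k$. Its* proximal parameter *is $\mu=\max_i\mu_i$. It has $J$* stages *if the indices can be divided into $J$ nonempty consecutive groups such that $L_{ij}=0$ for distinct $i,j$ in the same group.*

The subproblems of one stage can be solved simultaneously. We assume that the subproblems have solutions, which is automatic when the $A_i$ have full column rank.

Formula (2.1) is the general linear combination of $\lambda^{k-1}$, $b$ and the available vectors $y_j^{k-s}$ that reduces to $\lambda^{k-1}$ on every constant feasible history. A multiplier step different from the penalty parameter is covered by taking $\beta$ to be the multiplier step. Thus $\mu$ cannot be made small by rescaling. Scheme (1.2) has $c=\mathbf 1$, $\mu_1=1$, $L_{i1}=1$, and no other nonzero off-diagonal entries in $L$.

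Let $v^k=(y^k,\dots,y^{k-D+1},\lambda^k/\beta)$. For a saddle point $(x^*,\lambda^*)$, let $v^*=(y^*,\dots,y^*,\lambda^*/\beta)$.

**Definition 2.2** *A scheme is called:*

- contractive *if there is a nonzero positive semidefinite matrix $G$ of order $mD+1$ such that $\|v^k-v^*\|_G\le\|v^{k-1}-v^*\|_G$ for all problems, saddle points, starting data and $k\ge1$;*
- convergent *if, from all starting data, $(x^k,\lambda^k)$ converges to a saddle point on every problem whose $A_i$ have full column rank;*
- stable *if all its trajectories are bounded whenever $\beta=1$, $b=0$, the $A_i$ have full column rank and the $\theta_i$ are convex quadratic forms.*

A convergent scheme is stable. Theorem 4.7 of [7] shows that (1.2) is contractive for $\mu>m-1$.

The optimality condition of (2.2) is $A_i^Tg_i^k\in\partial\theta_i(x_i^k)$, where

$$g^k=\mathbf 1\lambda^{k-1}-\beta\Big(c\,r^{k-1}+\sum_{s=0}^{D-1}W_s\Delta y^{k-s}\Big).\tag{2.3}$$

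Put $W(q)=\sum_sW_sq^s$ and define the *transfer matrix*

$$K(q)=\frac q{1-q}\mathbf 1\mathbf 1^T+q\,c\,\mathbf 1^T+(1-q)W(q).\tag{2.4}$$

Note that $K(0)=L$. Let $b=0$, $\beta=1$ and $q\in\mathbb C\setminus\{0,1\}$. For any tuple $\eta$ of complex vectors, the sequences

$$y^k=q^{-k}\eta,\qquad\lambda^k=-\frac{q^{-k}}{1-q}\sum_j\eta_j,\qquad g^k=-q^{-k}K(q)\eta\tag{2.5}$$

satisfy (2.3) and the multiplier update. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ when we use them as iterates.

We need two standard inequalities. For orthonormal vectors $u_j$ and $p\ge1$,

$$\sum_j|u_j^*Xu_j|^p\le\|X\|_p^p.\tag{2.6}$$

If $f$ is analytic with positive real part on $|q|<\varrho$, then

$$\frac{\varrho-|q|}{\varrho+|q|}\,|f(0)|\le|f(q)|\le\frac{\varrho+|q|}{\varrho-|q|}\,|f(0)|.\tag{2.7}$$

Throughout the paper,
$$N=D+1,\qquad\alpha=\frac\pi N,\qquad\xi=e^{2\mathrm i\alpha},\qquad a=1-\frac2N,$$
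so that $a\pi/2=\pi/2-\alpha$.

## 3 The new method

Let $D\ge2$ and $1\le J\le m$. Divide the blocks into $J$ nonempty consecutive groups of size at most $\bar n=\lceil m/J\rceil$. Let $E$ be the $m\times J$ matrix whose columns are the indicator vectors of these groups. With $\rho=1-1/J$, define $t_n\ge0$ by
$$(1-\rho z)^{-a}=\sum_{n\ge0}t_nz^n.$$
Let $T$ be the $J\times J$ lower triangular matrix with $T_{ij}=t_{i-j}$ for $i\ge j$. Set

$$\kappa=\frac{3\pi}2J^{1-a},\qquad\mu_0=\kappa\bar n,\qquad Q=\mu_0I+\kappa E(T-I)E^T-\mathbf 1\mathbf 1^T.\tag{3.1}$$

Finally, let $Q_0=Q$ and

$$Q_s=\Big(1-\frac sN\Big)\frac{\cos((2s+1)\alpha)\,Q+\cos((2s-1)\alpha)\,Q^T}{\cos\alpha},\qquad s=1,\dots,D.$$

In terms of the Hermitian matrix $Z=\operatorname{He}(e^{-\mathrm i\alpha}Q)/\cos\alpha$, this reads

$$Q_s=2(1-s/N)\operatorname{Re}(\xi^{-s}Z),\qquad s=1,\dots,D,\tag{3.2}$$

where the real part is taken entrywise. For $D=1$ we take instead $\mu_0=m$ and $Q_0=Q=Z=mI-\mathbf 1\mathbf 1^T$, and we define $Q_1=-Q$ by (3.2).

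**Algorithm 1: a correction-free splitting method with memory $D$ and $J$ stages**

**Step 0.** Choose $\beta>0$ and $\mu>\mu_0$. Put $\sigma=\mu-\mu_0$ and
$$c=\mathbf 1,\qquad L=Q+\mathbf 1\mathbf 1^T+\sigma I,\qquad W_s=Q_0+\dots+Q_s\quad(1\le s\le D-1).$$

**Step 1.** For each group in turn, compute $x_i^k$ by (2.1)–(2.2) for all $i$ in the group. Here every $\mu_i$ equals $\mu$.

**Step 2.** Set $\lambda^k=\lambda^{k-1}-\beta r^k$, increase $k$, and return to Step 1.

The analysis rests on two properties of the coefficients.

**Lemma 3.1** *We have $\sum_{s=0}^DQ_s=0$ and $Z\succeq0$.*

**Proof.** Both statements are clear for $D=1$, so let $D\ge2$. For an $N$-th root of unity $\zeta\ne1$, we have $\sum_{s=0}^D(1-s/N)\zeta^s=1/(1-\zeta)$. Taking $\zeta=\xi^{-1}$ gives
$$2\sum_{s=1}^D(1-s/N)\xi^{-s}=-1-\mathrm i\cot\alpha.$$
Since $Z=\frac12(Q+Q^T)-\frac{\mathrm i}2\tan\alpha\,(Q-Q^T)$, formula (3.2) yields $\sum_{s\ge1}Q_s=-Q$.

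For the second statement, write
$$Q=E(\kappa T-\mathbf 1\mathbf 1^T)E^T+\kappa(\bar nI-EE^T).$$
The last term is symmetric and positive semidefinite. Hence it suffices to prove

$$\kappa\operatorname{He}(e^{-\mathrm i\alpha}T)\succeq\cos\alpha\;\mathbf 1\mathbf 1^T.\tag{3.3}$$

The matrix $T$ is a Toeplitz section with symbol $w^{-a}$, where $w=1-\rho e^{\mathrm i\omega}$. Let $\phi=|\arg w|<\pi/2$. Using $\sin(ax)\ge a\sin x$ on $[0,\pi/2]$ and $|w|\ge1/J$, we obtain
$$\operatorname{Re}(e^{-\mathrm i\alpha}w^{-a})\ge|w|^{-a}\sin\big(a(\tfrac\pi2-\phi)\big)\ge a|w|^{1-a}\operatorname{Re}\frac1w\ge aJ^{a-1}\operatorname{Re}\frac1w.$$
The function $2\operatorname{Re}(1/w)-1$ is the Poisson kernel, whose Toeplitz section is $R=(\rho^{|i-j|})\succ0$. Therefore
$$\operatorname{He}(e^{-\mathrm i\alpha}T)\succeq\tfrac a2J^{a-1}R.$$

For $J\ge2$ we have $R^{-1}\mathbf 1=(1,1-\rho,\dots,1-\rho,1)^T/(1+\rho)$. Thus
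$$\mathbf 1^TR^{-1}\mathbf 1=\frac{3J-2}{2J-1}\le\frac32,$$
which also holds for $J=1$. The Cauchy–Schwarz inequality gives $R\succeq\frac23\mathbf 1\mathbf 1^T$. So the left side of (3.3) dominates $\frac{a\pi}2\mathbf 1\mathbf 1^T$, and $\frac{a\pi}2\ge\sin\frac{a\pi}2=\cos\alpha$. □

**Remark 3.2** *For $D=1$, Algorithm 1 is the proximal Jacobian method of [4]. For $D=2$ and $J=m$, we have $a=1/3$ and $W_1=(2Q^T-Q)/3$, and any $\mu>\frac{3\pi}2m^{2/3}$ is admissible. For $J=m$ and $D+1\ge2\log_2m$, one may take $\mu=10$.*

**Remark 3.3** *The subproblems have the same form as in (1.2), and each is solved once per iteration. Only the multiplier and the last $D$ solutions of each subproblem are carried forward, so sparse or low-rank representations of these solutions can be kept. Forming all the vectors (2.1) takes $O(mD+J^2)$ vector operations in $\mathbb R^l$.*

## 4 Convergence

By Lemma 3.1, formula (2.3) for Algorithm 1 becomes

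$$g^k=\mathbf 1\lambda^k-\beta\Big(\sigma\Delta y^k+\sum_{s=0}^DQ_sy^{k-s}\Big).\tag{4.1}$$

Fix $\lambda\in\mathbb R^l$ and a tuple $\bar y$ with $\sum_i\bar y_i=b$. Put $d^k=y^k-\bar y$ and

$$V_k(\bar y,\lambda)=\frac{\|\lambda^k-\lambda\|^2}{2\beta}+\frac{\beta\sigma}2\|d^k\|^2+\beta U_k,\qquad U_k=\frac1N\sum_{n=0}^{D-1}\Big\|\sum_{s=0}^n\xi^{-s}d^{k-s}\Big\|_Z^2.$$

**Lemma 4.1** *For $k\ge1$,*

$$\langle g^k-\mathbf 1\lambda,d^k\rangle+\frac\beta2\|r^k\|^2+\frac{\beta\sigma}2\|\Delta y^k\|^2\le V_{k-1}(\bar y,\lambda)-V_k(\bar y,\lambda).\tag{4.2}$$

**Proof.** Let $w_s=\xi^{-s}d^{k-s}$. For real $d$ we have $\langle d,Qd\rangle=\|d\|_Z^2$. Together with $\sum_sQ_s=0$ and (3.2), this gives

$$\begin{aligned}
\Big\langle d^k,\sum_{s=0}^DQ_sy^{k-s}\Big\rangle&=\|w_0\|_Z^2+2\sum_{s=1}^D\Big(1-\frac sN\Big)\operatorname{Re}(w_0^*Zw_s)\\
&=\frac1N\sum_{n=0}^D\Big(\|w_0+\dots+w_n\|_Z^2-\|w_1+\dots+w_n\|_Z^2\Big)\\
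&=U_k-U_{k-1}+\frac1N\|w_0+\dots+w_D\|_Z^2.
\end{aligned}$$

The last term is nonnegative by Lemma 3.1. Moreover,
$$\langle\mathbf 1(\lambda^k-\lambda),d^k\rangle=(\lambda^k-\lambda)^Tr^k=\frac{\|\lambda^{k-1}-\lambda\|^2-\|\lambda^k-\lambda\|^2}{2\beta}-\frac\beta2\|r^k\|^2$$
and
$$2\langle\Delta y^k,d^k\rangle=\|d^k\|^2-\|d^{k-1}\|^2+\|\Delta y^k\|^2.$$
Combining these three identities with (4.1) proves (4.2). □

**Theorem 4.2** *Assume that (1.1) has a saddle point and that the subproblems are solvable. Let $\mu>\mu_0$, which holds if $\mu>\frac{3\pi}2\lceil m/J\rceil J^{2/(D+1)}$. Then:*

1. *Algorithm 1 is contractive.*
2. *The residuals $r^k$ tend to $0$, the values $\theta(x^k)$ tend to the optimal value, and $(y^k,\lambda^k)$ converges.*
3. *If the $A_i$ have full column rank, then $(x^k,\lambda^k)$ converges to a saddle point.*

**Proof.** Let $(x^*,\lambda^*)$ be a saddle point. The subgradient inequality gives

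$$\langle g^k-\mathbf 1\lambda,y^k-y^*\rangle\ge\theta(x^k)-\theta(x^*)-\lambda^Tr^k.\tag{4.3}$$

For $\lambda=\lambda^*$ the right side is nonnegative, so $V_k(y^*,\lambda^*)$ is nonincreasing. Also, $V_k(y^*,\lambda^*)/\beta$ is a nonzero, problem-independent, positive semidefinite quadratic form in $v^k-v^*$. This proves assertion 1 and shows that $(y^k,\lambda^k)$ is bounded.

Summing (4.2) shows that $r^k$, $\Delta y^k$ and $\theta(x^k)-\theta(x^*)-(\lambda^*)^Tr^k$ tend to zero. Hence $\theta(x^k)\to\theta(x^*)$. By (4.1) and Lemma 3.1, we also have $g^k-\mathbf 1\lambda^k\to0$.

Let $(y^{k_j},\lambda^{k_j})\to(\bar y,\bar\lambda)$, so that $\sum_i\bar y_i=b$. Monotonicity of the subdifferentials gives $\langle g^k-g^{k_j},y^k-y^{k_j}\rangle\ge0$. Letting $j\to\infty$, we get $\langle g^k-\mathbf 1\bar\lambda,y^k-\bar y\rangle\ge0$. By (4.2), $V_k(\bar y,\bar\lambda)$ is nonincreasing. It tends to zero along $k_j$ because $\Delta y^k\to0$. So the whole sequence $(y^k,\lambda^k)$ tends to $(\bar y,\bar\lambda)$.

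Under the rank assumption, $x^k$ converges as well. The limit is a saddle point because the graph of each $\partial\theta_i$ is closed. □

The smaller parameter also enters the ergodic error bound.

**Theorem 4.3** *Under the assumptions of Theorem 4.2, start from $x^0=\dots=x^{1-D}$. Let $d=y^0-y^*$, let $\bar x^t$ be the average of $x^1,\dots,x^t$, and let $\bar r^t$ be its residual. Then, for every $\lambda$,*

$$\theta(\bar x^t)-\theta(x^*)-\lambda^T\bar r^t\le\frac1{2t}\Big(\frac{\|\lambda^0-\lambda\|^2}\beta+\frac{\beta\,\Phi}{\sin^2\alpha}\Big),\qquad\Phi=\sigma\|d\|^2+\langle d,Qd\rangle.$$

*For every order of the blocks, $\Phi\le(\mu+3\pi m)\|d\|^2$. If the blocks are put in a uniformly random order once, before the first iteration, then*
$$\mathbb E\,\Phi\le\mu\|d\|^2+18\|r^0\|^2.$$

**Proof.** For a constant history,
$$U_0=\frac1N\sum_{n=1}^D\frac{\sin^2n\alpha}{\sin^2\alpha}\langle d,Qd\rangle=\frac{\langle d,Qd\rangle}{2\sin^2\alpha}.$$
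The first inequality follows by summing (4.2) and using (4.3) and convexity.

The matrix $Q+\mathbf 1\mathbf 1^T$ is entrywise nonnegative, with diagonal $\mu_0$. Its row and column sums are at most $\mu_0J^a\le3\pi m$, which gives the first bound on $\Phi$. The mean $h$ of its off-diagonal entries therefore lies in $[0,6\pi]$. Since $\sum_id_i=r^0$,
$$\mathbb E\langle d,Qd\rangle=(\mu_0-h)\|d\|^2+(h-1)\|r^0\|^2.$$
This gives the second bound. □

For fixed $D$, $J=m$, $\mu\le2\mu_0$ and $r^0=0$, the coefficient of $\|y^0-y^*\|^2$ in the expected bound is thus $O(m^{2/(D+1)})$. For every order of the blocks it is $O(m)$.

## 5 Lower bounds on the proximal parameter

In this section we take $b=0$ and $\beta=1$.

### 5.1 Contractive schemes

We first show that contractivity restricts the numerical range of $L$.

**Lemma 5.1** *A contractive scheme satisfies $\operatorname{He}L\succeq\frac12\mathbf 1\mathbf 1^T$ and*

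$$|\operatorname{Im}\eta^*L\eta|\le\cot\alpha\;\operatorname{Re}\eta^*L\eta\qquad\text{for all }\eta\in\mathbb C^m\text{ with }\mathbf 1^T\eta=0.\tag{5.1}$$

**Proof.** Regard the components of $v^0$ and $y^1$ as free vectors in a Euclidean space of arbitrary dimension. The multiplier update and (2.3) determine $v^1$ and $g^1$. Put
$$\phi_0=\|v^1\|_G^2-\|v^0\|_G^2,\qquad\phi_i=(g_i^1)^Ty_i^1\quad(1\le i\le m).$$
These are linear functions of the Gram matrix of the free vectors. Hence $(\phi_0,\dots,\phi_m)$ ranges over a convex cone.

Suppose that $\phi_1,\dots,\phi_m>0$. Take $A_i=I$ and $\theta_i(x_i)=((g_i^1)^Tx_i)^2/(2\phi_i)$. Then $\nabla\theta_i(y_i^1)=g_i^1$, so the scheme maps $v^0$ to $v^1$. The origin is a saddle point, and therefore $\phi_0\le0$.

Thus the cone misses the open positive orthant. By separation, there are $s_0,\dots,s_m\ge0$, not all zero, such that $\sum_{i=0}^ms_i\phi_i\le0$ identically.

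The vector $s=(s_1,\dots,s_m)$ is nonzero. Otherwise $\phi_0\le0$ for all choices of the free vectors. But every state can be reached from $0$ by $D+1$ successive choices of $y$, the first of which adjusts the multiplier. This would force $G=0$.

Now insert (2.5) with $\eta\in\mathbb C^m$, $|q|=1$ and $q\ne1$. Then $\phi_0=0$, and we obtain $\operatorname{He}(\operatorname{diag}(s)K(q))\succeq0$. Multiply by $|1-q|$ and let $q\to1$ from either side. This gives $\operatorname{He}(\mathrm i\,s\mathbf 1^T)=0$, so $s$ is a positive multiple of $\mathbf 1$. Therefore

$$\operatorname{He}K(q)\succeq0\qquad(|q|=1,\ q\ne1).\tag{5.2}$$

On the unit circle, $\operatorname{Re}\frac q{1-q}=-\frac12$. Averaging (5.2) over the circle thus gives $\operatorname{He}L\succeq\frac12\mathbf 1\mathbf 1^T$.

Let $\mathbf 1^T\eta=0$, and put $w(q)=\eta^*W(q)\eta$ and $\chi(q)=(1-q)w(q)=\eta^*K(q)\eta$. The function $\operatorname{Re}\chi(e^{\mathrm i\omega})$ is nonnegative and vanishes at $\omega=0$. Its derivative there is zero, which means that $w(1)$ is real.

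A polynomial of degree at most $D$ has mean over the $N$-th roots of unity equal to its value at $0$. Applying this to $\chi(q)$ and to $(1+q)w(q)$ gives
$$N\chi(0)=\sum_{j=1}^D\chi(\xi^j),\qquad N\chi(0)=2w(1)+\mathrm i\sum_{j=1}^D\cot(j\alpha)\chi(\xi^j).$$
Take the real part of the first identity and the imaginary part of the second. Since $\operatorname{Re}\chi(\xi^j)\ge0$, $|\cot j\alpha|\le\cot\alpha$ and $\chi(0)=\eta^*L\eta$, inequality (5.1) follows. □

Next we show that a triangular matrix with these properties must have a large diagonal.

**Lemma 5.2** *Let $B$ be a real triangular matrix with positive diagonal entries $\delta_1,\dots,\delta_n$, let $u$ be a real unit vector, and let $1<p\le3$. Suppose that $\operatorname{He}B\succeq\frac m2uu^T$. Suppose also that $\eta^*B\eta$ lies in the closed sector $|\arg\nu|\le\pi/(2p)$ for every complex $\eta\perp u$. Then*
$$t:=\Big(\sum_j\delta_j^p\Big)^{1/p}\ge\frac m{500}.$$

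**Proof.** Let $\nu_1,\dots,\nu_{n-1}$ be the eigenvalues of the compression of $B$ to $u^\perp$, and put $\nu_n=0$. All these numbers lie in the sector. By Cramer's rule, $h(z)=u^T(B+zI)^{-1}u$ satisfies

$$zh(z)=\prod_{j=1}^n\frac{z+\nu_j}{z+\delta_j}.\tag{5.3}$$

For $\operatorname{Re}z>0$ and $\eta=(B+zI)^{-1}u$, we have
$$\operatorname{Re}h(z)=\operatorname{Re}\eta^*(B+zI)\eta\ge\frac m2|h(z)|^2.$$
Hence $0<h(t)\le2/m$, and $zh(z)$ has a continuous argument bounded by $\pi$ in the right half-plane.

Put $z=t(1+\zeta)/(1-\zeta)$ with $|\zeta|<1$, and let $w(\nu)=(t-\nu)/(t+\nu)$. Then (5.3) gives
$$\log\frac{zh(z)}{th(t)}=\sum_j\log\frac{1+w(\nu_j)\zeta}{1+w(\delta_j)\zeta}=\sum_{s\ge1}(-1)^{s-1}\frac{\gamma_s}s\zeta^s,$$
where $\gamma_s=\sum_j\big(w(\nu_j)^s-w(\delta_j)^s\big)$. The imaginary part of this function is bounded by $\pi$, so Parseval's identity yields

$$\sum_{s\ge1}|\gamma_s|^2/s^2\le2\pi^2.\tag{5.4}$$

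For $\operatorname{Re}\nu\ge0$, define
$$F(\nu)=\int_t^\infty\Big(\frac\nu{\nu+\tau}\Big)^p\frac{d\tau}\tau.$$
The argument of $\nu/(\nu+\tau)$ lies between $0$ and $\arg\nu$, so $\operatorname{Re}F(\nu_j)\ge0$. Also,
$$\sum_jF(\delta_j)\le\frac1p\sum_j(\delta_j/t)^p\le1.$$
The substitution $x=\nu/(\nu+\tau)$ shows that
$$F(\nu)=\log(1+\nu/t)+R(w(\nu)),\qquad R(w)=\int_0^{(1-w)/2}\frac{x^{p-1}-1}{1-x}\,dx.$$

For $0<\gamma\le1$, the expansion of $1-x^\gamma$ in powers of $1-x$ has no constant term and has nonnegative coefficients with sum $1$. Thus $|1-x^\gamma|\le|1-x|$ on the disc $|x-\frac12|\le\frac12$. Taking $\gamma=(p-1)/2$ gives $|1-x^{p-1}|\le2|1-x|$ there.

Hence $|R'|\le1$ in the unit disc, and the Taylor coefficients of $R$ satisfy $\sum_ss^2|R_s|^2\le1$. In particular, its series converges absolutely on the closed disc. By (5.4) and the Cauchy–Schwarz inequality,
$$\Big|\sum_j\big(R(w(\nu_j))-R(w(\delta_j))\big)\Big|=\Big|\sum_{s\ge1}R_s\gamma_s\Big|\le\sqrt2\,\pi.$$
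Combining these facts with (5.3), we find
$$-1\le\operatorname{Re}\sum_j\big(F(\nu_j)-F(\delta_j)\big)\le\log(th(t))+\sqrt2\,\pi\le\log\frac{2t}m+\sqrt2\,\pi.$$
Since $2e^{1+\sqrt2\pi}<500$, the lemma follows. □

For $D=1$ the sector degenerates to a ray, and we use a different argument. It relies on the classical correspondence between three-term recurrences and plane polygons; see [15].

**Lemma 5.3** *Suppose that $\eta^*L\eta$ is real whenever $\mathbf 1^T\eta=0$, and that $0\le\mathbf 1^TL_{\mathcal I}^{-1}\mathbf 1\le4$ for every interval $\mathcal I$ of indices. Then $\sum_i1/\mu_i\le16$.*

**Proof.** The skew form $L-L^T$ vanishes on $\mathbf 1^\perp$. Hence $L-L^T=f\mathbf 1^T-\mathbf 1f^T$ for some $f\in\mathbb R^m$, that is, $L_{ij}=f_i-f_j$ for $i>j$.

Fix $0\le j<m$ and solve $L_{\{j+1,\dots,m\}}\eta=\mathbf 1$. Put $s_i=\eta_{j+1}+\dots+\eta_i$. Then $s_j=0$ and $s_{j+1}=1/\mu_{j+1}$. By triangularity, $s_i=\mathbf 1^TL_{\{j+1,\dots,i\}}^{-1}\mathbf 1$. Subtracting consecutive equations gives, for $j<i<m$,

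$$\mu_{i+1}(s_{i+1}-s_i)-\mu_i(s_i-s_{i-1})+(f_{i+1}-f_i)s_i=0.\tag{5.5}$$

Let $z_0,\dots,z_m\in\mathbb R^2$ solve (5.5) for $0<i<m$, with $\det(z_0,z_1)=1/\mu_1$. The recurrence gives $\det(z_{i-1},z_i)=1/\mu_i$ for all $i$. Comparing initial values, we get
$$\det(z_j,z_i)=s_i\in[0,4]\qquad(j<i).$$

Each $z_i$ is turned counterclockwise from $z_{i-1}$ by an angle in $(0,\pi)$. Since $\det(z_0,z_i)\ge0$ for every $i$, the total angle never exceeds $\pi$. So the $2m$ triangles $\pm\operatorname{conv}(0,z_{i-1},z_i)$ have disjoint interiors. Their total area is $\sum_i1/\mu_i$.

Choose $j<n$ to maximize $\det(z_j,z_n)$. By Cramer's rule, all the triangles lie in the parallelogram $[-1,1]z_j+[-1,1]z_n$, whose area is at most $16$. □

**Theorem 5.4** *Every contractive scheme with memory $D$ and $J$ stages satisfies*
$$\mu\ge\frac1{500}\cdot\frac mJ\,J^{2/(D+1)}.$$

**Proof.** Let $D=1$, and put $h=\mathbf 1^TL_{\mathcal I}^{-1}\mathbf 1$. Testing $\operatorname{He}L_{\mathcal I}\succeq\frac12\mathbf 1\mathbf 1^T$ on $L_{\mathcal I}^{-1}\mathbf 1$ gives $h\ge h^2/2$, so $0\le h\le2$. Since $\cot\alpha=0$, Lemmas 5.1 and 5.3 give $\mu\ge m/16$.

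Let $D\ge2$. Let the columns of $\hat E$ be the normalized indicator vectors of the stages. The matrix $B=\hat E^TL\hat E$ is triangular, and its diagonal entries are averages of the $\mu_i$. The vector $u=\hat E^T\mathbf 1/\sqrt m$ has unit length. By Lemma 5.1, the hypotheses of Lemma 5.2 hold with $p=1/a\in(1,3]$. Hence $\mu J^a\ge m/500$, which is the assertion. □

### 5.2 Convergent schemes

Without contractivity, (5.2) is no longer available. It is replaced by a version with a diagonal scaling that depends on $q$.

**Lemma 5.5** *Let the scheme be stable and let $0<|q|<1$. Then there is a complex diagonal matrix $M$ with $\operatorname{Re}M_{ii}>0$ for all $i$ and $\operatorname{He}(MK(q))\succ0$.*

**Proof.** Consider the compact convex set
$$\mathcal C=\big\{\big((K(q)X)_{ii}\big)_{i=1}^m\ \big|\ X\succeq0\text{ Hermitian},\ \operatorname{tr}X=1\big\}\subset\mathbb C^m.$$
Suppose that it contains a point $(-\tau_1,\dots,-\tau_m)$ with real $\tau_i\ge0$. Write the corresponding matrix as $X_{ji}=\eta_i^*\eta_j$, with $\eta_j\in\mathbb C^m\times\{0\}\subset\mathbb C^{m+1}$.

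We construct a problem with $x_i\in\mathbb C$ and $\theta_i(x_i)=\tau_i|x_i|^2/2$.

- If $\eta_i\ne0$, put $A_ix_i=x_i\eta_i$ and $x_i^k=q^{-k}$.
- If $\eta_i=0$, let $A_i$ be the embedding into the last coordinate, and put $x_i^k=0$.

The sequences (2.5) then satisfy the optimality conditions. In the first case,
$$A_i^Tg_i^k=\eta_i^*g_i^k=-q^{-k}(K(q)X)_{ii}=\tau_ix_i^k.$$
In the second case both sides vanish. We have found an unbounded trajectory, which contradicts stability.

So $\mathcal C$ can be strictly separated from the cone $-\mathbb R_+^m$. This yields a diagonal $M$ with $\operatorname{Re}M_{ii}\ge0$ and $\operatorname{Re}\operatorname{tr}(MK(q)X)>0$ for all admissible $X$. Adding a small positive multiple of $I$ to $M$ completes the proof. □

The next lemma shows that a symmetry condition, assumed by Xu [16] for $D=1$, is necessary for every $D$.

**Lemma 5.6** *If the scheme is stable and $\mathbf 1^T\eta=0$, then $\eta^*W(1)\eta$ is real.*

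**Proof.** Suppose not. Replacing $\eta$ by $\bar\eta$ if necessary, we may assume that $\eta^*W(1)\eta$ has argument $\phi\in(0,\pi)$. Choose $\psi$ with
$$(\pi-\phi)/2<\psi<\min\{\pi/2,\ \pi-\phi\}.$$
Apply Lemma 5.5 at $q=1-te^{\mathrm i\psi}$, normalize $M$, and let $M_0\ne0$ be a limit point as $t\downarrow0$.

Since $tK(q)\to e^{-\mathrm i\psi}\mathbf 1\mathbf 1^T$, the matrix $\operatorname{He}(e^{-\mathrm i\psi}M_0\mathbf 1\mathbf 1^T)$ is positive semidefinite. Its quadratic form vanishes on $\mathbf 1^\perp$, so it annihilates $\mathbf 1^\perp$. This forces $M_0=\zeta I$. We have $\operatorname{Re}\zeta\ge0$ and $\operatorname{Re}(\zeta e^{-\mathrm i\psi})\ge0$, so $\arg\zeta\in[\psi-\pi/2,\pi/2]$.

On the other hand, $K(q)\eta=te^{\mathrm i\psi}W(q)\eta$, and hence $\operatorname{Re}(\zeta e^{\mathrm i\psi}\eta^*W(1)\eta)\ge0$. But the number in parentheses is nonzero, and its argument lies in
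$$[2\psi+\phi-\pi/2,\ \psi+\phi+\pi/2]\subset(\pi/2,3\pi/2).$$
This is a contradiction. □

We now reduce the diagonal scaling to a scalar one on a large set of blocks. Call a function $f$ *admissible* on a disc centered at $0$ if it is analytic there, is real on the real axis, and satisfies $f(0)=1$ and $\operatorname{Re}f>0$.

**Lemma 5.7** *Fix $D$ and $\varrho,\varepsilon\in(0,1)$, and let $m$ be sufficiently large in terms of these. For every stable scheme with $\mu\le m$, there are a set $\mathcal I$ of at least $m^{0.9}$ indices, an admissible function $f$, and an analytic matrix function $P$ with $\operatorname{He}P\succ0$, both defined on $|q|\le\varrho$, such that*

$$\|K_{\mathcal I}(q)\|_p\le C\|L_{\mathcal I}\|_p,\qquad\|f(q)K_{\mathcal I}(q)-P(q)\|_p\le\varepsilon\|L_{\mathcal I}\|_p\tag{5.6}$$

*for all $|q|\le\varrho$ and $p\ge1$. Here $C$ depends only on $D$ and $\varrho$.*

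**Proof.** Fix radii $\varrho<\varrho_1<\varrho_2<\varrho_3<\varrho_4<1$. The letter $C$ denotes constants that depend only on $D$ and these radii.

*Step 1: analytic scalings.* The conditions of Lemma 5.5 are open, and they are convex in $M$. A partition of unity therefore gives a continuous choice $M(q)$ on $|q|=\varrho_4$. By averaging with $\overline{M(\bar q)}$, we arrange that $M(\bar q)=\overline{M(q)}$. Then $\log M_{ii}$ has real Fourier coefficients.

Replacing $\log M_{ii}$ by a sufficiently close Fejér mean, we may assume that
$$\log M_{ii}=\psi_i+\overline{\phi_i}\qquad\text{on }|q|=\varrho_4,$$
where $\phi_i$ and $\psi_i$ are real polynomials with $\phi_i(0)=\psi_i(0)$. Put
$$\hat P=\operatorname{diag}(e^{\psi_i})\,K\operatorname{diag}(e^{-\phi_i}),\qquad f_i=e^{\psi_i-\phi_i}.$$
On the circle, $\hat P$ is congruent to $MK$, and $|\operatorname{Im}(\psi_i-\phi_i)|<\pi/2$. By the maximum principle, $\operatorname{He}\hat P\succ0$ and each $f_i$ is admissible on $|q|\le\varrho_4$.

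*Step 2: bounds on the scalings.* The matrix $\hat P(0)$ is triangular, has diagonal entries $\mu_i\le m$, and has positive definite Hermitian part. So its entries are at most $2m$ in modulus. Apply (2.7) to $\eta^*\hat P(q)\eta$ for vectors $\eta$ supported on two indices. This gives $|\hat P_{ij}(q)|\le Cm$ on $|q|\le\varrho_3$. Since $\hat P_{ij}=f_ie^{\phi_i-\phi_j}K_{ij}$, another use of (2.7) yields

$$|e^{\phi_i-\phi_j}K_{ij}|\le Cm\qquad(|q|\le\varrho_3).\tag{5.7}$$

By (2.4), $(1-q)K_{ij}(q)$ is a polynomial of degree at most $D+1$ that equals $1$ at $q=1$. It is therefore the product of the factors $(q-z)/(1-z)$ over its roots $z$. Some circle with radius in $[\varrho_2,\varrho_3]$ stays at distance at least $1/C$ from all these roots. On that circle $|K_{ij}|\ge1/C$, because $|1-z|\le|q-z|+2$.

Now (5.7) and the maximum principle give $\operatorname{Re}(\phi_i-\phi_j)\le C\log m$ on $|q|\le\varrho_2$, for all $i,j$. These functions are real at $0$, so the Schwarz integral formula gives $|\phi_i-\phi_j|\le C\log m$ on $|q|\le\varrho_1$. Similarly, $|\psi_i-\phi_i|\le C$ there.

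*Step 3: selection of the blocks.* The functions $\phi_i-\phi_1$ and $\psi_i-\phi_1$ are bounded by $C\log m$ on $|q|\le\varrho_1$. Fix a small $\delta>0$. By Cauchy's estimates, these functions are determined up to $\delta/2$ on $|q|\le\varrho$ by their first $O(\log\log m)$ Taylor coefficients, each rounded to one of $(\log m)^{O(1)}$ values. This sorts the indices into $\exp(O((\log\log m)^2))$ classes.

For large $m$, some class $\mathcal I$ has at least $m^{0.9}$ elements. Choose $j\in\mathcal I$, and put $f=f_j$ and $P=\hat P_{\mathcal I}$. Then

$$P=f\,\Lambda_1K_{\mathcal I}\Lambda_2\qquad(|q|\le\varrho),\tag{5.8}$$

where the diagonal matrices $\Lambda_1,\Lambda_2$ and their inverses are within $2\delta$ of $I$.

By (2.7), $|\eta^*P(q)\eta|\le C|\eta^*P(0)\eta|$ for every $\eta$. Apply this to eigenbases of $\operatorname{He}P(q)$ and $\operatorname{He}(\mathrm iP(q))$, and use (2.6). We obtain $\|P(q)\|_p\le C\|P(0)\|_p$.

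Together with (5.8) and (2.7), this proves the first inequality in (5.6). It also gives $\|fK_{\mathcal I}-P\|_p\le C\delta\|L_{\mathcal I}\|_p$. It remains to take $\delta\le\varepsilon/C$. □

The following scalar estimate takes the place of (5.1).

**Lemma 5.8** *For each $D$ there are $\varrho\in(0,1)$ and $C>0$ with the following property. Let $\chi$ be a complex polynomial of degree at most $D$, with $\chi(1)=0$ and $\chi'(1)\in\mathbb R$. Suppose that $f$ is admissible, $z$ is analytic, and $\operatorname{Re}(f\chi-z)\ge0$, all on $|q|\le\varrho$. Then*

$$|\chi(0)|\le5D\operatorname{Re}\chi(0)+\frac C{2\pi}\int_0^{2\pi}|z(\varrho e^{\mathrm i\omega})|\,d\omega.\tag{5.9}$$

**Proof.** Suppose not. Take counterexamples with $\varrho\to1$ and $C\to\infty$, scaled so that the coefficient vector of $\chi$ has unit norm. Then $z\to0$ locally uniformly. By (2.7) and Montel's theorem, a subsequence converges to a polynomial $\chi\not\equiv0$ of the same kind and a function $f$ admissible on the open unit disc, with

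$$\operatorname{Re}(f\chi)\ge0,\qquad|\chi(0)|\ge5D\operatorname{Re}\chi(0).\tag{5.10}$$

By the open mapping theorem, $\chi$ has no zeros in the open disc. Its argument $\psi=\arg(f\chi)-\arg f$ is harmonic there. Because $\arg f(\bar q)=-\arg f(q)$, it satisfies
$$|\psi(q)|\le\pi,\qquad|\psi(q)+\psi(\bar q)|\le\pi.$$

Let $n\ge1$ be the order of the zero of $\chi$ at $1$. Let $\psi_1\in[-\pi/2,\pi/2]$ be the limit of $\psi$ as $q\to1$ along the real axis. The limits of $\psi(e^{\mathrm i\omega})$ as $\omega\to0^\pm$ are $\psi_1\mp n\pi/2$. Thus $n\le2$, and $n=2$ forces $\psi_1=0$. If $n=1$, then $\psi_1=0$ because $\chi'(1)$ is real. In both cases, the limit as $\omega\to0^+$ is at most $-\pi/2$.

Up to a constant, $\chi$ is a product of at most $D$ factors $1-sq$ with $|s|\le1$. Along the unit circle, the argument of each factor increases at rate at most $1/2$ and can only jump downward. Hence, for almost every $\omega\in(0,\pi)$,
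$$\psi(e^{\mathrm i\omega})+\psi(e^{-\mathrm i\omega})\le\min\{\pi,\ \pi/2+D\omega/2\}.$$
The mean value property gives $\psi(0)\le\pi/2-\pi/(8D)$. The same argument applied to $\overline{\chi(\bar q)}$ bounds $-\psi(0)$. Therefore
$$\operatorname{Re}\chi(0)\ge|\chi(0)|\sin\frac\pi{8D}\ge\frac{|\chi(0)|}{4D}>0,$$
which contradicts (5.10). □

The last tool is a substitute for Lemma 5.2 that tolerates small errors.

**Lemma 5.9** *Let $B$ be real and triangular with positive diagonal entries $\delta_j$. Let $H=\operatorname{He}B$, and let $H_-$ be the negative part of $H$. For $1<p\le3/2$,*

$$\|H\|_p^p\le\sum_j\delta_j^p+4\|H_-\|_p^p+4(p-1)\|B\|_p^p.\tag{5.11}$$

**Proof.** Let $h_j$ be the eigenvalues of $H$, let $s_j$ be the singular values of $B$, and put $\ell(x)=x-\log(1+x)$. For $t>0$, obtain $H_t$ from $H$ by replacing the eigenvalues below $-1/(4t)$ with zero. Then $H\preceq H_t$ and $I+2tH_t\succeq\frac12I$. Consequently,
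$$\prod_j(1+t\delta_j)^2=\det(I+2tH+t^2B^TB)\le\det(I+2tH_t)\det(I+2t^2B^TB).$$
Take logarithms, and use $\ell\ge0$ and $\operatorname{tr}H=\sum_j\delta_j$. This gives
$$\sum_{h_j>0}\ell(2th_j)\le2\sum_j\ell(t\delta_j)+2t\sum_{h_j<-1/(4t)}|h_j|+\sum_j\log(1+2t^2s_j^2).$$

We integrate against $t^{-p-1}dt$ over $(0,\infty)$, using
$$I_p:=\int_0^\infty\frac{\ell(t)}{t^{p+1}}\,dt=\frac\pi{p\sin(\pi(p-1))}\ge\frac1{p(p-1)},$$
$$\int_0^\infty\frac{\log(1+2t^2)}{t^{p+1}}\,dt=\frac{2^{p/2}\pi}{p\sin(\pi p/2)}\le\frac8p,\qquad 2|h|\int_{1/(4|h|)}^\infty\frac{dt}{t^p}\le\frac{4|h|^p}{p-1}.$$
After division by $I_p$, we obtain
$$2^p\sum_{h_j>0}h_j^p\le2\sum_j\delta_j^p+4p\|H_-\|_p^p+8(p-1)\|B\|_p^p.$$
Since $2^p\ge2$ and $2p+1\le4$, inequality (5.11) follows. □

**Theorem 5.10** *Consider a stable scheme with memory $D$; in particular, any convergent scheme.*

1. *If $D=1$, then $\sum_i1/\mu_i\le16$, and hence $\mu\ge m/16$.*
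2. *For each $D$ there is $m_0(D)$ such that $\mu\ge m^{1/(120D)}$ whenever $m\ge m_0(D)$.*

**Proof.** Let $D=1$ and let $\mathcal I$ be an interval. By (2.4),
$$\det K_{\mathcal I}(q)=(1-q)^{|\mathcal I|-2}\det L_{\mathcal I}\cdot\Big[(1-q)^2+q(1-q)\mathbf 1^TL_{\mathcal I}^{-1}c_{\mathcal I}+q\,\mathbf 1^TL_{\mathcal I}^{-1}\mathbf 1\Big].$$
The bracket is a real polynomial of degree at most two, with value $1$ at $0$. By Lemma 5.5, it has no zeros in the open unit disc. So its value at $1$, which is $\mathbf 1^TL_{\mathcal I}^{-1}\mathbf 1$, lies in $[0,4]$. Lemmas 5.6 and 5.3 now prove assertion 1.

For assertion 2, we may assume that $\mu\le m$. Put $p=1+1/(100D)$, and take $\varrho$ from Lemma 5.8. Apply Lemma 5.7 with a small $\varepsilon$ that depends only on $D$. Write
$$n=|\mathcal I|,\qquad B=L_{\mathcal I},\qquad H=\operatorname{He}B,\qquad\Omega=B-H.$$
Let $u=\mathbf 1/\sqrt n$ and $\Pi=I-uu^T$. Below, $C$ depends only on $D$.

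Choose an orthonormal basis $(\eta_j)$ of $u^\perp\subset\mathbb C^n$ that diagonalizes $\Pi\Omega\Pi$. Put
$$\chi_j=\eta_j^*K_{\mathcal I}\eta_j,\qquad z_j=\eta_j^*(fK_{\mathcal I}-P)\eta_j.$$
By (2.4) and Lemma 5.6, these satisfy the hypotheses of Lemma 5.8. We have $|\eta_j^*\Omega\eta_j|\le|\chi_j(0)|$ and $\operatorname{Re}\chi_j(0)=\eta_j^*H\eta_j$. Take $\ell^p$-norms over $j$ in (5.9), and use Minkowski's inequality, (2.6) and (5.6). The result is
$$\|\Pi\Omega\Pi\|_p\le5D\|H\|_p+C\varepsilon\|B\|_p.$$

Next, $\Omega-\Pi\Omega\Pi=uu^T\Omega+\Omega uu^T$. Since $B$ is triangular,
$$\|\Omega u\|\le\|\Omega\|_2\le\|H\|_2\le\|H\|_p.$$
Hence $\|B\|_p\le(5D+3)\|H\|_p+C\varepsilon\|B\|_p$. For small $\varepsilon$, this gives

$$\|B\|_p\le10D\|H\|_p.\tag{5.12}$$

Since $\operatorname{He}P(0)\succ0$, inequalities (5.6) and (2.6) give $\|H_-\|_p\le\varepsilon\|B\|_p$. Inserting this and (5.12) into (5.11), we get
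$$\|H\|_p^p\le n\mu^p+4(\varepsilon^p+p-1)(10D)^p\|H\|_p^p.$$
Now
$$4(p-1)(10D)^p=0.4\,(10D)^{1/(100D)}<0.41.$$
So for small $\varepsilon$ we have $\|H\|_p^p\le2n\mu^p$.

Finally, $(1-q)K_{\mathcal I}(q)$ is a matrix polynomial of degree at most $D+1$, and its value at $q=1$ is $\mathbf 1\mathbf 1^T$. Cauchy's estimates, (5.6) and (5.12) therefore give
$$n=\|\mathbf 1\mathbf 1^T\|_p\le C\max_{|q|=\varrho}\|K_{\mathcal I}(q)\|_p\le C\|H\|_p\le C\mu n^{1/p}.$$
Thus
$$\mu\ge n^{1/(100D+1)}/C\ge m^{0.9/(101D)}/C.$$
For large $m$, this exceeds $m^{1/(120D)}$. □

## 6 Conclusions

Within the class of Definition 2.1, the linear growth of the proximal parameter in the method of He, Tao and Yuan cannot be avoided by any convergent one-step scheme. It can be avoided by keeping one more iterate. For contractive schemes with memory $D$ and $J$ stages, the infimum of the admissible parameters is $(m/J)J^{2/(D+1)}$ up to absolute constants, and Algorithm 1 attains this order. In particular, a contractive scheme can have a parameter bounded independently of $m$ with logarithmic memory, but not with memory $o(\log m)$.

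For sequential schemes that are only required to converge, we have located the optimal exponent of $m$ between $1/(120D)$ and $2/(D+1)$. Its exact value for $D\ge2$ remains open. We have not optimized the constants, and the improvement over (1.2) concerns problems with many blocks. The practical performance of Algorithm 1 has not been tested.
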